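# Phase Diagrams of the Non-Hermitian Model of Conscious Access: A Classification in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lubashevskiy and Lubashevsky describe conscious access by a norm-preserving Schrödinger-type equation with generator $(A+ic)\Delta+(A-ic)UV$. Here $A$ is a constant attention degree, $U$ is the depth of a landscape, and $V$ is its profile. For one solvable profile on the line, they obtain thresholds in depth and attention. We determine what the model predicts when the profile is left free. The normalized growth rate of the winning state is always a subharmonic function of $z=\sqrt U\,e^{i\arctan(c/A)}$. We prove that this is the only constraint in dimensions $N\ge2$, on compact parameter sets with $U,A,c>0$: every continuous nonnegative subharmonic function is a locally uniform limit of growth rates of smooth attractive single wells. Consequently, some landscape gives access on one compact parameter set and denies it on a disjoint one if and only if the second set encloses no point of the first. In particular, every finite table of outcomes occurs. The proof uses thin attractive filaments which, at non-real coupling, imitate a potential with arbitrary holomorphic dependence on $z$, up to a frequency shift. For attractive landscapes on the line the classification fails, and we prove an additional constraint for $A>\sqrt3\,c$.

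**Keywords:** Global neuronal workspace; Non-Hermitian Schrödinger equation; Bound states; Subharmonic functions; Homogenization

## 1. Introduction

The Global Neuronal Workspace (GNW) theory [1] attributes conscious access to an ignition of large-scale neural activity. Its standard taxonomy [2] sorts the outcomes by stimulus strength and attention:

- *subliminal processing*, where the stimulus is too weak for any amount of attention to help;
- *preconscious processing*, where the stimulus is strong enough but attention is lacking;
- *conscious processing*, where both suffice.

Lubashevskiy and Lubashevsky [3], building on [4], gave this taxonomy a dynamical form. A stimulus creates a landscape over an $N$-dimensional space of perceptual properties, and access is the formation of a stable bound state of a cloud function. For the Pöschl–Teller well on the line they recovered all three regimes, and they checked the winner-takes-all dynamics numerically. The model, however, does not prescribe the shape of the landscape. One therefore needs to know which features of their phase diagram belong to the model and which belong to the example.

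Mathematically, this is a question about a Schrödinger operator with a real potential and a complex coupling constant. There are general enclosures for its eigenvalues [5], and asymptotic descriptions at weak coupling [6] and, for imaginary potentials, in the semiclassical limit [7]. Bögli [8] and Cuenin [9] construct complex potentials with eigenvalues near prescribed points, at one value of the coupling. For abstract holomorphic operator families, Vesentini [10] proved subharmonicity of the spectral radius, and Słodkowski [11] characterized the possible variations of the spectrum. That characterization allows arbitrary operators with arbitrary holomorphic dependence on the parameter. Here the Laplacian is fixed, the coupling enters linearly, and one real function has to serve all couplings at once.

Our aim is to show that for $N\ge2$ this restricted family already produces every phase diagram that subharmonicity permits, on any compact set of non-Hermitian parameters. The construction uses homogenization with oscillating test functions, in the manner of Tartar and of Cioranescu and Murat [12]. Effective potentials produced by point interactions are studied in [13,14], and superpositions of resonators with distributed frequencies in [15]. The main new step is to operate the resonators beyond their resonance, where their Hermitian binding energies diverge, and to prove that at non-real coupling they have no growing states of their own.

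## 2. Model Description

### 2.1. General structure

A *profile* is a bounded measurable real function $V$ on $\mathbb R^N$ that tends to zero at infinity. The landscape is $\Omega=-UV$ with $U>0$, and it is *attractive* if $V\ge0$. As in the explicit analysis of [3], the attention degree $A>0$ is constant and both anti-Hermitian coefficients equal $c>0$. The cloud function has unit norm in $L^2(\mathbb R^N)$ and obeys

$$
\partial_t\Psi=\mathcal F\Psi-\langle\Psi,\mathcal F\Psi\rangle\Psi,\qquad 
\mathcal F=(A+ic)\Delta+(A-ic)UV. \tag{1}
$$

We combine depth and attention into one variable,

$$
z=re^{i\theta},\qquad r=\sqrt U,\qquad \tan\theta=c/A .
$$

It ranges over the open quadrant $Q=\{\operatorname{Re}z>0,\ \operatorname{Im}z>0\}$. For fixed $c$, the convention $A\le1$ selects the part $\theta\ge\arctan c$. The complex conjugate of $\mathcal F$ equals $\sqrt{U(A^2+c^2)}\,T_V(z)$, where

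$$
T_V(z)=z^{-1}\Delta+zV,\qquad \operatorname{dom}T_V(z)=H^2(\mathbb R^N).
$$

We use standard perturbation theory [16] and semigroup theory [17]. For $\operatorname{Re}z>0$, the operator $T_V(z)$ generates an analytic semigroup. Its spectrum consists of the ray $-z^{-1}[0,\infty)$ and of isolated eigenvalues of finite multiplicity. The same holds with any bounded, compactly supported complex potential in place of $zV$. Define the normalized *growth rate*

$$
\gamma_V(z)=\sup\{\operatorname{Re}E:E\in\sigma(T_V(z))\}\ge0 .
$$

A normalized eigenfunction satisfies $E=-z^{-1}\|\nabla\psi\|^2+z\int V|\psi|^2$. It follows that

$$
|E|\le2r\|V\|_\infty\quad\text{if }\operatorname{Re}E\ge0,\qquad\qquad 
\gamma_V(re^{i\theta})\le\gamma_V(r)\cos\theta . \tag{2}
$$

We say that $V$ gives *access* at $z$ if $\gamma_V(z)>0$. This extends the criterion $\operatorname{Re}E_0>0$ of [3]. We call $V$ *silent* at $z$ if $T_V(z)$ has no eigenvalue with $\operatorname{Re}E\ge0$.

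### 2.2. $\Psi$-dynamics in an arbitrary landscape

Put $\Phi(t)=e^{t\mathcal F}\Psi(0)$, which never vanishes because the semigroup is analytic. The nonlinear term in (1) only multiplies the solution by a scalar. Hence $\Psi(t)=\Phi(t)/\|\Phi(t)\|$ up to a phase. This formula makes sense for all nonzero data in $L^2$, and it justifies the criterion of access.

**Proposition 1.** *Let $V$ be a profile in any dimension.*

*(a) Suppose that $V$ gives access. For all data outside a proper closed subspace, $\Psi(t)$ approaches the span of the eigenfunctions of $\mathcal F$ with rightmost eigenvalues. If there is only one rightmost eigenvalue, $\Psi(t)$ converges up to a phase to an eigenfunction.*

*(b) If $V$ is silent, the data for which $\Psi(t)$ converges up to a phase form a meagre subset of $L^2$.*

*Proof.* (a) By (2), there are finitely many rightmost eigenvalues. Let $s>0$ be their real part and $\mathcal P$ their Riesz projection. By analyticity, the semigroup has growth bound smaller than $s$ on $\ker\mathcal P$. If $\mathcal P\Psi(0)\neq0$, the Jordan form gives

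$$
\Phi(t)=t^k\sum_je^{tE_j}\psi_j+o(t^ke^{st})
$$

for some $k\ge0$ and a nonempty family of eigenfunctions $\psi_j$ with distinct rightmost eigenvalues $E_j$. These are linearly independent, so the leading term has norm comparable to $t^ke^{st}$.

(b) A limit spans a line invariant under the semigroup. It is therefore an eigenfunction, with $\operatorname{Re}E<0$. Then $\|\Phi(t+1)\|/\|\Phi(t)\|\to e^{\operatorname{Re}E}<1$, so $e^{t/k}\Phi(t)$ is bounded for some integer $k\ge1$. Since $0\in\sigma(\mathcal F)$, we have $\|e^{t\mathcal F}\|\ge1$. By the Banach–Steinhaus theorem, such data form a meagre set for each $k$. ∎

The next statement is a version of Vesentini's theorem [10].

**Proposition 2.** *For every profile in any dimension, $\gamma_V$ is continuous and subharmonic on $\operatorname{Re}z>0$.*

*Proof.* The set of pairs $(z,E)$ with $E\in\sigma(T_V(z))$ is closed. Together with (2), this gives upper semicontinuity. Where $\gamma_V$ vanishes, lower semicontinuity and the sub-mean-value inequality are trivial.

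If $\gamma_V(z_0)>0$, take a rightmost eigenvalue at $z_0$. The mean $\hat E(z)$ of the eigenvalues into which it splits is holomorphic near $z_0$. We have $\gamma_V\ge\operatorname{Re}\hat E$, with equality at $z_0$, and both properties follow. ∎

### 2.3. Classification of the phase diagrams

By a *single well* we mean a profile $V_*\circ\Phi$ of the following kind. The function $V_*$ is smooth and radial, decreases strictly with the radius inside a ball, and vanishes outside it. The map $\Phi$ is a diffeomorphism equal to the identity outside that ball.

**Theorem 1 (growth rates).** *Let $N\ge2$, let $u:Q\to\mathbb R$ be continuous and subharmonic, let $K\subset Q$ be compact, and let $\varepsilon>0$. There is a single well $V$ such that*

$$
|\gamma_V-\max(u,0)|<\varepsilon\quad\text{on }K,
$$

*and $V$ is silent at every point of $K$ where $u\le-\varepsilon$.*

*Alternatively, given any real $V_0\in C_c^\infty(\mathbb R^N)$, the same conclusions hold for some $V=V_0+W$, where $0\le W\in C_c^\infty(\mathbb R^N)$ has support of volume less than $\varepsilon$.*

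With Proposition 2, this shows that for $N\ge2$ the locally uniform limits of growth rates on $Q$ are exactly the continuous nonnegative subharmonic functions. The corresponding statement about access involves no approximation.

**Theorem 2 (phase diagrams).** *Let $N\ge2$, and let $X,Y\subset Q$ be disjoint nonempty compact sets. The following are equivalent.*

1. *Some profile gives access at every point of $X$ and at no point of $Y$.*
2. *Some single well with $\max V=1$ gives access on $X$ and is silent on $Y$.*
3. *No point of $X$ lies in a bounded component of $\mathbb C\setminus Y$.*

Three consequences concern the taxonomy, for any fixed $c>0$ and $N\ge2$.

I. *Every finite table occurs.* Access and silence can be assigned arbitrarily to finitely many pairs $(U,A)$.

II. *The hierarchy can be reversed.* One well can give access throughout a compact rectangle of weak, poorly attended stimuli and be silent throughout a disjoint rectangle of strong, well attended ones.

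III. *Islands are impossible.* If access fails along a simple closed curve in the $(U,A)$ plane, it fails inside the curve.

Both theorems follow from a statement that prescribes the whole unstable spectrum. Let $P(E,z)$ be a monic polynomial in $E$, of positive degree, with coefficients holomorphic in $Q$. Given $K$ and $\varepsilon$, say that an operator family $T(z)$ *reproduces* $P$ if, for every $z\in K$:

- each eigenvalue of $T(z)$ with $\operatorname{Re}E\ge0$ is at distance less than $\varepsilon$ from a root of $P(\cdot,z)$;
- each root with $\operatorname{Re}E\ge\varepsilon$ is at distance less than $\varepsilon$ from an eigenvalue of $T(z)$.

**Theorem 3 (unstable spectra).** *Let $N\ge2$. For every such $P$, compact $K\subset Q$ and $\varepsilon>0$, there are a profile $V$ and a constant $\omega>0$ such that $T_V(z)-i\omega$ reproduces $P$. The profile can be taken in either of the two forms of Theorem 1.*

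## 3. Analytical Results and Discussion

Throughout Sections 3.1–3.5, $N\ge2$. We enlarge $K$ to a closed rectangle in $Q$. Constants $C$ are independent of $n$ and of $z\in K$. Norms without a subscript are those of $L^2(\mathbb R^N)$.

### 3.1. Stability of the unstable spectrum

Consider operators $T_n$ and $T$ of the form $z^{-1}\Delta$ plus a bounded potential, with possibly different $z\in K$. Assume that their spectra in $\operatorname{Re}E>0$ consist of isolated eigenvalues. We say that $T_n\to T$ *spectrally* if the following hold.

**(S1)** Any sequence of eigenvalues $E_n$ of $T_n$ with $\operatorname{Re}E_n\ge0$, possibly defined only along a subsequence, is bounded, and its limit points are eigenvalues of $T$.

**(S2)** Every eigenvalue of $T$ with positive real part is a limit of eigenvalues of $T_n$.

**Lemma 1.** *(a) Suppose that $T(z)$ reproduces $P$, and that $T_n(z_n)\to T(z)$ spectrally whenever $z_n\to z$ in $K$. Then $T_n(z)$ reproduces $P$ for all large $n$.*

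*(b) Property (S2) follows from these two conditions:*

**(E)** *There is a ball $B$ such that, uniformly in $n$ and for $E$ in compact subsets of $\operatorname{Re}E>0$,*
$$
\|\psi\|_{H^1}\le C\big(\|\psi\|_{L^2(B)}+\|(T_n-E)\psi\|\big),\qquad\psi\in H^2 .
$$

**(W)** *If $\psi_n\in H^2$, $\psi_n\rightharpoonup\psi$ in $H^1_{\rm loc}$, and $T_n\psi_n\to v$ in $L^2_{\rm loc}$, then $T\psi=v$ in distributions.*

*Proof.* (a) Otherwise one of the two requirements fails at points $z_n\to z$, along a subsequence. If the first fails, (S1) and the continuity of the roots make it fail for $T(z)$. If the second fails, the offending roots subconverge to a root with real part at least $\varepsilon$. An eigenvalue of $T(z)$ lies at distance less than $\varepsilon$ from that root. It has positive real part, so (S2) gives a contradiction.

(b) Let $\Gamma$ be a small circle in $\operatorname{Re}E>0$ around an eigenvalue of $T$, disjoint from $\sigma(T)$. We claim that $(T_n-E)^{-1}$ exists and is uniformly bounded on $\Gamma$ for large $n$. If not, there are unit vectors $\psi_n$ and points $E_n\to E\in\Gamma$ with $(T_n-E_n)\psi_n\to0$, along a subsequence. By (E) and Rellich's theorem, $\psi_n$ has a nonzero weak limit point in $H^1$. By (W), this is an eigenfunction of $T$ with eigenvalue $E$, which is impossible.

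Conditions (E) and (W) now give $(T_n-E)^{-1}v\rightharpoonup(T-E)^{-1}v$ for all $v\in L^2$ and $E\in\Gamma$. By dominated convergence, the Riesz projections associated with $\Gamma$ converge weakly. The limit is nonzero, so $T_n$ has an eigenvalue inside $\Gamma$ for large $n$. ∎

### 3.2. Landscapes made of filaments

Fix a ball $B$, a number $\rho>0$, and bounded measurable real functions $V_0,a_1,\dots,a_J$ vanishing outside $B$, with $a_j\ge0$. We allow $J=0$. Define the *effective potential*

$$
p(x,z)=zV_0(x)+\rho\sum_{j=1}^J\frac{a_j(x)\,z}{1-a_j(x)\,z^2}. \tag{3}
$$

**Proposition 3.** *Suppose that there is a set $G$ of positive measure such that*

$$
\operatorname{Im}(zp)>0\ \text{ on }G,\qquad p=0\ \text{ off }G\qquad(z\in K). \tag{4}
$$

*Then there are $0\le W_n\in C_c^\infty(B)$, whose supports have volume tending to zero, with the following property. Let $V_{0,n}$ be uniformly bounded real functions that vanish outside $B$ and converge to $V_0$ in $L^1$, and put $V_n=V_{0,n}+W_n$. Whenever $z_n\to z$ in $K$,*

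$$
T_{V_n}(z_n)\longrightarrow z^{-1}\Delta+p(\cdot,z)\quad\text{spectrally},
$$

*and the limit points in (S1) are nonzero. If $J=0$, then $W_n=0$.*

*Proof.* **Step 1: one filament.** Fix a smooth radial $\eta\ge0$, compactly supported in the unit disc of $\mathbb R^2$, with integral $2\pi$. The radial solution of $\Delta\phi_s+s\eta\phi_s=0$ with $\phi_s(0)=1$ satisfies

$$
\phi_s(r)=1-s\int_0^r\log(r/t)\,\eta(t)\phi_s(t)\,t\,dt .
$$

It is entire in $s$, and $\phi_s=1+O(s)$ in $C^1$ on the unit disc. For $r\ge1$,

$$
\phi_s(r)=\alpha(s)-\beta(s)\log r,\qquad\alpha(s)=1+O(s),\qquad\beta(s)=s+O(s^2).
$$

Choose $y_1,\dots,y_J\in\mathbb R^2$ and $r_0<1/2$ so that the discs of radius $r_0$ around the points $y_j+k$, $k\in\mathbb Z^2$, are disjoint. Let $\vartheta\in C_c^\infty(\{|y|<r_0\})$ take values in $[0,1]$ and equal $1$ near the origin. With $\delta_0$ denoting the Dirac mass, the function $\Theta=2\pi\delta_0-\Delta(\vartheta\log|y|)$ is smooth and has integral $2\pi$.

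Let $a_*$ bound all the $a_j$, and put $\Xi=\{az^2:0\le a\le a_*,\ z\in K\}$. This compact set does not contain $1$, because $z^2$ is not real. For $L$ large and $\xi$ in a fixed small neighborhood of $\Xi$, define

$$
D=\alpha(\xi/L)-L\beta(\xi/L)=1-\xi+O(L^{-1}),\qquad 
b_L(\xi)=\frac{L\beta(\xi/L)}{D}=\frac{\xi}{1-\xi}+O(L^{-1}),
$$

$$
h(y,\xi)=1+\vartheta(y)\left(\frac{\phi_{\xi/L}(e^L|y|)}{D}-1\right),\qquad \eta_L(y)=e^{2L}\eta(e^Ly).
$$

For $|y|\ge e^{-L}$ we have $h=1-L^{-1}b_L\vartheta\log|y|$. Therefore, on all of $\mathbb R^2$,

$$
\Delta_yh+L^{-1}\xi\eta_Lh=L^{-1}b_L(\xi)\,\Theta . \tag{5}
$$

Treating $|y|\ge e^{-L}$ and $|y|\le e^{-L}$ separately, and using Cauchy's estimates in $\xi$, we obtain

$$
|\partial_\xi^l(h-1)|+|\nabla_y\partial_\xi^lh|\le\frac{C}{L|y|}\qquad(l=0,1,2;\ \xi\in\Xi). \tag{6}
$$

The same two formulas for $h$ give

$$
h=\frac{1-(1-t)\xi}{1-\xi}+O(L^{-1}),\qquad t=\vartheta(y)\min\Big(1,\frac{\log(1/|y|)}L\Big)\in[0,1].
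$$

Since $(1-t)\xi\in\Xi$, it follows that

$$
C^{-1}\le|h|\le C\qquad(\xi\in\Xi). \tag{7}
$$

This is the crucial use of non-Hermiticity. For real $\xi>1$, the function $h$ would have a zero.

**Step 2: the landscape.** Choose $a_{j,n}\in C_c^\infty(B)$ with $0\le a_{j,n}\le a_*$ and $a_{j,n}\to a_j$ almost everywhere. Choose $\delta=\delta_n\to0$ such that $|\nabla a_{j,n}|^2+|\Delta a_{j,n}|\le\delta^{-1}$, and set $L=2\pi/(\rho\delta^2)$. Write $y_{jk}(x)=(x_1,x_2)/\delta-y_j-k$, and define

$$
W_n=\frac\rho{2\pi}\sum_{j,k}a_{j,n}\,\eta_L(y_{jk}),\qquad 
w_n=1+\sum_{j,k}\big(h(y_{jk},z_n^2a_{j,n})-1\big),
$$

$$
q_n=z_n^2V_{0,n}+\frac\rho{2\pi}\sum_{j,k}b_L(z_n^2a_{j,n})\,\Theta(y_{jk}).
$$

Within each sum the terms have disjoint supports. The function $W_n$ does not depend on $z_n$. Its support has volume $O(e^{-2L})$, and $\int W_n\to\rho\sum_j\int a_j$. The function $w_n$ is smooth, equals $1$ outside $B$, and obeys (7). The $q_n$ are uniformly bounded, and periodic averaging gives $q_n\to zp$ weak-$*$ in $L^\infty$.

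Let $d(x)$ be the distance to the union of the sets $\{y_{jk}=0\}$. The right side of (6) is at most $C\delta^3/d$. In the chain rule, a derivative in $y$ costs $\delta^{-1}$. First and second derivatives through $a_{j,n}$ cost $\delta^{-1/2}$ and $\delta^{-1}$. The term with two $y$-derivatives is given exactly by (5). Hence

$$
|w_n-1|+|\nabla w_n|+\big|(\Delta+z_n^2V_n-q_n)w_n\big|\le C\delta^{3/2}/d. \tag{8}
$$

Put $\nu=2N/(N+1)\in(1,2)$. Because $\nu<2$, the planar Hardy inequality $\|v/|y|\|_\nu\le\frac{\nu}{2-\nu}\|\nabla v\|_\nu$ holds. Apply it with a cutoff at scale $\delta$ around each filament, and integrate over the remaining variables. This gives

$$
\|v/d\|_\nu\le C\big(\|\nabla v\|_\nu+\delta^{-1}\|v\|_\nu\big).
$$

In particular, $w_n\to1$ in measure. Write $T_n=T_{V_n}(z_n)$. From (7) and (8) we obtain

$$
z_nT_n(w_n\chi)=w_n(\Delta+q_n+R_n)\chi,\qquad \|R_n\chi\|_\nu\le C\delta^{1/2}\|\chi\|_{W^{2,\nu}}, \tag{9}
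$$

where $R_n\chi=w_n^{-1}\big[2\nabla w_n\cdot\nabla\chi+\chi\,(\Delta+z_n^2V_n-q_n)w_n\big]$.

**Step 3: no growing states at high frequency.** Suppose that $T_n\psi=E\psi$ with $\psi\ne0$ and $\operatorname{Re}E\ge0$. Put $\lambda=z_nE$, and assume $|\lambda|\ge1$. Then $|\arg\lambda|\le\pi/2+\max_K\arg z<\pi$. For such $\lambda$, Mikhlin's multiplier theorem shows that $\Delta-\lambda:W^{2,\nu}\to L^\nu$ is invertible, with

$$
\|\chi\|_{W^{2,\nu}}+|\lambda|\,\|\chi\|_\nu\le C\|(\Delta-\lambda)\chi\|_\nu .
$$

Since $V_n\psi\in L^\nu$, both $\psi$ and $\chi=\psi/w_n$ belong to $W^{2,\nu}$. By (9), the right side above is at most $C\|\chi\|_\nu+C\delta^{1/2}\|\chi\|_{W^{2,\nu}}$. For large $n$ the last term can be absorbed. Thus $|E|\le C$.

**Step 4: energy estimate.** Let $(T_n-E)\psi=v$, where $\operatorname{Re}E\ge0$ and $E$ stays in a bounded set. Take a real cutoff $\varphi$ equal to $1$ on $B$ and supported in the doubled ball $2B$. Pair the equation with $\varphi^2\psi$ and take imaginary parts. Both $-z_n^{-1}$ and $z_n$ have positive imaginary parts, bounded away from zero. After absorbing the cross term, we get

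$$
\int\varphi^2|\nabla\psi|^2+\int W_n|\psi|^2\le C\big(\|\psi\|_{L^2(2B)}^2+\|v\|^2\big).
$$

The same bound then holds for $\int|V_n||\psi|^2$. Now pair the equation with $\psi$. Taking first the real part and then the modulus gives

$$
\|\nabla\psi\|^2+|E|\,\|\psi\|^2\le C\big(\|\psi\|^2_{L^2(2B)}+\|v\|^2+\|v\|\,\|\psi\|\big). \tag{10}
$$

This implies (E).

**Step 5: the limit equation.** Let $\psi_n$ be as in (W), and let $\varphi\in C_c^\infty$. By (9),

$$
z_n\int(T_n\psi_n)\,w_n\varphi=\int\psi_nw_n\,(\Delta+q_n+R_n)\varphi .
$$

We have $\psi_nw_n\to\psi$ in $L^2_{\rm loc}$. By Sobolev's inequality, this sequence is also locally bounded in $L^{2N/(N-1)}$, the dual of $L^\nu$. The term containing $R_n$ therefore tends to zero. In the limit, $z\int v\varphi=\int\psi(\Delta+zp)\varphi$. This proves (W), and Lemma 1 gives (S2).

**Step 6: limits of eigenvalues.** Let $T_n\psi_n=E_n\psi_n$ with $\psi_n\neq0$ and $\operatorname{Re}E_n\ge0$. By Step 3, the $E_n$ are bounded, and we may assume $E_n\to E$. By (10), we can normalize $\|\psi_n\|_{L^2(2B)}=1$, and then $\nabla\psi_n$ is bounded in $L^2$. Along a subsequence, $\psi_n\rightharpoonup\psi\ne0$ in $H^1_{\rm loc}$ and $\nabla\psi_n\rightharpoonup\nabla\psi$ in $L^2$. By (W), $\Delta\psi+zp\psi=zE\psi$.

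Suppose that $E=0$. Test this equation with $\psi_n\in H^1$ and let $n\to\infty$. The result is $\|\nabla\psi\|^2=\int zp|\psi|^2$. By (4), the imaginary part forces $\psi=0$ on $G$. Then $\nabla\psi=0$, so $\psi=0$, a contradiction.

Thus $E\ne0$. Estimate (10) now bounds $\|\psi_n\|$, so $\psi$ is an eigenfunction in $H^2$. This proves (S1). ∎

### 3.3. Arbitrary gain from attractive filaments

The weights in (3) are positive. The next lemma shows that this restriction costs only an imaginary constant.

**Lemma 2.** *Let $f$ be holomorphic near $K$, and let $\varepsilon>0$. For every sufficiently large $\omega$, there are finitely many $a_k>0$ and rational $c_k>0$ such that*

$$
\Big|f(z)+i\omega-\sum_kc_k\frac{a_kz}{1-a_kz^2}\Big|<\varepsilon\qquad(z\in K).
$$

*Proof.* The set $\{z^2:z\in K\}$ is a closed topological disc in the upper half-plane. Its union with its mirror image has connected complement. Put $F(z^2)=f(z)/z$, and extend $F$ by $F(\bar\zeta)=\overline{F(\zeta)}$.

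By Runge's theorem, $(1-\zeta)F(\zeta)$ is a uniform limit on this union of polynomials in $(1-\zeta)^{-1}$. Symmetrization makes their coefficients real. Thus $F$ is approximated by real combinations of $(\tau-\zeta)^{-1}$ and its $\tau$-derivatives at $\tau=1$. Mollifying in $\tau$, we find a real $\sigma\in C_c^\infty(0,\infty)$ with

$$
\Big|f(z)-\int_0^\infty\frac{z\,\sigma(\tau)}{\tau-z^2}\,d\tau\Big|<\frac\varepsilon2\qquad(z\in K).
$$

On the other hand,

$$
\frac1\pi\int_0^\infty\frac{z}{\tau-z^2}\,\frac{d\tau}{\sqrt\tau}=\frac z{\sqrt{-z^2}}=i\qquad(z\in Q). \tag{11}
$$

For large $\omega$, the density $\sigma(\tau)+\omega/(\pi\sqrt\tau)$ is positive. Truncate the corresponding integral, approximate it by a sum with positive rational weights at points $\tau_k$, and put $a_k=1/\tau_k$. ∎

Identity (11) describes an attractive medium that rotates the phase of the cloud function but produces no gain, whatever the depth and attention. Any prescribed gain is a small relative change of a large multiple of this medium.

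### 3.4. Complex potentials with prescribed bound states

We use the Darboux–Crum transformation [18], in a form that remains holomorphic when eigenvalues collide.

**Lemma 3.** *Let $m\ge1$. For monic polynomials $\Pi$ of degree $m$ in a neighborhood of $\lambda^m$, there is a continuous function $b(t,\Pi)$, $t\in\mathbb R$, holomorphic in $\Pi$, such that $|b|\le Ce^{-|t|}$ and*

$$
\sigma(\partial_t^2+b-1)=(-\infty,-1]\cup\{\lambda:\Pi(\lambda)=0\}.
$$

*The roots of $\Pi$ are eigenvalues.*

*Proof.* Put $\epsilon_0=1/(4m)$, and assume that the roots $\lambda_j$ of $\Pi$ satisfy $|\lambda_j|\le\epsilon_0/2$. Write $\kappa_j=\sqrt{1+\lambda_j}$. For $0\le k<m$, define entire functions

$$
u_k^\pm(t)=\oint_{|\lambda|=\epsilon_0}\frac{\lambda^ke^{\pm t\sqrt{1+\lambda}}}{\Pi(\lambda)}\,d\lambda,\qquad u_k=u_k^++u_k^- .
$$

The operator $\partial^2-1$ multiplies the integrand by $\lambda$, and the numerator can be reduced modulo $\Pi$. Hence the span of the $u_k$ is invariant under $\partial^2$.

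The $u_k^+$ are annihilated by $\prod_j(\partial-\kappa_j)$. They are linearly independent. Indeed, a linear relation gives a polynomial $R$ of degree less than $m$ with $\oint\lambda^lR/\Pi=0$ for all $l\ge0$, which forces $R=0$. Their Wronskian is therefore $c(\Pi)e^{t\sum\kappa_j}$, with $c$ continuous and nonzero.

Consider the strip $|\operatorname{Im}t|\le1$, and let $\operatorname{Re}t\to+\infty$. The functions $u_k^\pm$ and their derivatives are $O(e^{(\pm1+\epsilon_0)\operatorname{Re}t})$. Each $m\times m$ minor of derivatives of the $u_k$ thus differs from the same minor of the $u_k^+$ by $O(e^{(m-2+m\epsilon_0)\operatorname{Re}t})$. Relative to the Wronskian of the $u_k^+$, this error is $O(e^{-3\operatorname{Re}t/2})$. The other end of the strip is handled by evenness.

It follows that the Wronskian $\mathcal W$ of the $u_k$ has no zeros far out in the strip, uniformly in $\Pi$. For $\Pi=\lambda^m$ it has finitely many zeros in the strip. Choose a line $\operatorname{Im}t=t_0$, with $|t_0|<1/2$, that avoids them. The same line is free of zeros for all nearby $\Pi$. We work on this line and identify it with $\mathbb R$.

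Let $\mathcal D$ be the monic differential operator of order $m$ that annihilates the $u_k$. Its coefficients are ratios of the minors above. At $\pm\infty$ they converge to those of $\prod_j(\partial\mp\kappa_j)$, with error $O(e^{-3|t|/2})$. Put $b=2(\mathcal W'/\mathcal W)'$. By Cauchy's estimates, $b=O(e^{-3|t|/2})$.

The operator $(\partial^2+b)\mathcal D-\mathcal D\partial^2$ has order less than $m$ and annihilates every $u_k$, so it is zero. For $\operatorname{Re}\mu>0$, the function $y=\mathcal De^{-\mu t}$ therefore solves $y''+by=\mu^2y$. Moreover,

$$
y=e^{-\mu t}\Big(\prod_j(-\mu\mp\kappa_j)+O(e^{-3|t|/2})\Big)\qquad(t\to\pm\infty).
$$

Thus $y$ spans the solutions that are square integrable at $+\infty$. Since $|\kappa_j|<3/2$, it is square integrable at $-\infty$ exactly when $\mu$ is one of the $\kappa_j$. The essential spectrum is given by Weyl's theorem. ∎

**Lemma 4.** *Given $P$ and $K$, there are a ball $B_0$ and a bounded continuous function $f$ on $\mathbb R^N\times K$, holomorphic in $z$ near $K$, with the following properties. First, $\operatorname{Re}f\le-2$ for $x\notin B_0$. Second, in $\operatorname{Re}E>-1$ the spectrum of*

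$$
S(z)=z^{-1}\Delta+f(\cdot,z)
$$

*consists exactly of the roots of $P(\cdot,z)$ lying there, and these are eigenvalues.*

*Proof.* Take $b$ from Lemma 3 with $m=\deg P$, and fix $M\ge1+\sup|b|/\min_K\cos\theta$. Write $x=(x_1,x'')$. Choose a continuous $v(x'')\in[0,M]$ that equals $M$ near infinity and vanishes on a large ball. If the ball is large enough, the bottom $e_0$ of the spectrum of $-\Delta_{x''}+v$ is an isolated eigenvalue with $e_0\le1/4$. Then $\Delta_{x''}-v+e_0$ has spectrum in $\{0\}\cup(-\infty,-e_1]$ for some $e_1>0$.

Put $q(x,\Pi)=b(x_1,\Pi)-1+e_0-v(x'')$. Outside a fixed ball, either $v=M$ or $|b|\le\frac14\cos\theta$. In both cases

$$
\operatorname{Re}(q/z)\le-\tfrac12\operatorname{Re}(1/z).
$$

Apply the spectral theorem in $x''$. The resolvent in $x_1$ tends to zero as the real part of its argument tends to $+\infty$. Hence $\sigma(\Delta+q)$ lies in the sum of the two spectra, and so in

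$$
\{\lambda_j\}_j\ \cup\ \bigcup_j\big(\lambda_j+(-\infty,-e_1]\big)\ \cup\ (-\infty,-1].
$$

Products of eigenfunctions show that each $\lambda_j$ is an eigenvalue.

For small $\ell>0$, the polynomials $\Pi_z(\lambda)=(\ell^2z)^mP\big(\lambda/(\ell^2z),z\big)$ are close to $\lambda^m$, uniformly for $z$ near $K$. Define

$$
f(x,z)=(\ell^2z)^{-1}q(x/\ell,\Pi_z).
$$

Then $S(z)$ is unitarily equivalent to $(\ell^2z)^{-1}(\Delta+q)$. The points $\lambda_j$ become the roots of $P$. As $\ell\to0$, the real parts of the remaining spectrum tend uniformly to $-\infty$. So does $\operatorname{Re}f$ outside a ball. It remains to fix $\ell$ small enough. ∎

### 3.5. Emergence of prescribed phase diagrams

*Proof of Theorem 3.* Fix a real $V_0\in C_c^\infty$, and take $f$ and $S$ from Lemma 4. The family $S(z)$ reproduces $P$. We pass from it to an effective potential, then to filaments, and finally to a single well.

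*The effective potential.* Let $B_n$ be the ball of radius $n$ about the origin, with $n$ so large that it contains $2B_0$ and $\operatorname{supp}V_0$. Partition $B_n$ into finitely many measurable pieces on each of which $f(x,z)-zV_0(x)$ varies with $x$ by less than $1/(2n)$, uniformly in $z\in K$.

Apply Lemma 2 to this function at one point of each piece, with accuracy $1/(2n)$ and a common large $\omega_n$. Bring the weights $c_k$ to a common denominator, repeat terms, and add terms with $a_j=0$ where necessary. This gives a potential $p_n$ of the form (3) that vanishes outside $B_n$ and satisfies

$$
|p_n-i\omega_n-f|\le1/n\quad\text{on }B_n\times K .
$$

If $\omega_n$ is large enough, (4) holds with $G=B_n$.

Put $S_n(z)=z^{-1}\Delta+p_n-i\omega_n$. We claim that $S_n(z_n)\to S(z)$ spectrally whenever $z_n\to z$. The potentials converge locally uniformly, so (W) holds. Their real parts are bounded on $B_0$, are at most $-1$ on $B_n\setminus B_0$, and vanish outside $B_n$. Hence, for $\operatorname{Re}E\ge0$,

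$$
\|\nabla\psi\|^2+\|\psi\|^2_{L^2(B_n)}+\operatorname{Re}E\,\|\psi\|^2\le C\big(\|\psi\|^2_{L^2(B_0)}+\|(S_n-E)\psi\|\,\|\psi\|\big). \tag{12}
$$

This gives (E), and thus (S2).

For (S1), use (12) to normalize the eigenfunctions by $\|\psi_n\|_{L^2(B_0)}=1$. Their norms in $H^1(B_n)$ are then bounded. Pair the eigenvalue equation with $\varphi^2\psi_n$, where $\varphi$ equals $1$ on $B_0$ and is supported in $2B_0$. This bounds $|E_n|$. Along any subsequence on which $E_n$ converges, $\psi_n$ has a nonzero local weak limit point in $H^1(\mathbb R^N)$. By (W), it is an eigenfunction of $S(z)$. The claim follows.

By Lemma 1, we can fix $n$ such that $S_n(z)$ reproduces $P$. Write $p=p_n$ and $\omega=\omega_n$.

*The filaments.* Apply Proposition 3 to $p$, keeping $V_0$ fixed. Subtracting $i\omega$ does not affect spectral convergence. By Lemma 1, the family $T_{V_0+W}(z)-i\omega$ reproduces $P$ for some $0\le W\in C_c^\infty$ with support of volume less than $\varepsilon$. This is the second form of the profile.

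*The single well.* Take $V_0=0$ above. We may assume $W\not\equiv0$, since the integrals in Step 2 have a positive limit. Fix a ball $B$ containing $\operatorname{supp}W$, and a radial well $V_*$ on $B$ with $\max V_*>\max W$.

For each $k$, choose finitely many disjoint closed balls $C_i\subset B$ that cover all but $1/k$ of its volume, and on each of which $W$ varies by less than $1/k$. Choose disjoint closed balls $C_i'\subset B$ on which $V_*$ is within $1/k$ of a value of $W$ on $C_i$.

Since $N\ge2$, there is a diffeomorphism supported in $B$ that carries the centre of each $C_i$ to the centre of $C_i'$. Precede it by a diffeomorphism supported in $B$ that shrinks each $C_i$ sufficiently towards its centre. The composition $\Phi_k$ maps each $C_i$ into $C_i'$.

The single wells $V_*\circ\Phi_k$ are uniformly bounded and converge to $W$ in $L^1$. The potential $p=zW$ satisfies (4). Proposition 3 with $J=0$, followed by Lemma 1, completes the proof. ∎

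*Proof of Theorem 1.* We use Bremermann's theorem [19]: a continuous subharmonic function on a plane domain is, on each compact subset, a uniform limit of finite maxima $\max_jc_j\log|g_j|$, with $c_j>0$ and $g_j$ holomorphic on the domain.

Perturb the $c_j$ to rational numbers, and replace the $g_j$ by suitable powers. This gives an integer $k\ge1$ and a function $v=k^{-1}\max_j\log|g_j|$ with $|u-v|<\varepsilon/4$ on $K$. For a large integer $\Lambda$, put

$$
P(E,z)=\prod_j\Big((E+\Lambda)^{k\Lambda}-\Lambda^{k\Lambda}g_j(z)\Big).
$$

The roots of each factor are equally spaced on a circle centred at $-\Lambda$. The largest real part $u_P(z)$ of a root therefore satisfies

$$
\Lambda\Big(e^{v/\Lambda}\cos\frac\pi{k\Lambda}-1\Big)\le u_P\le\Lambda\big(e^{v/\Lambda}-1\big).
$$

Both bounds tend to $v$ uniformly on $K$. Fix $\Lambda$ with $|u_P-u|<\varepsilon/2$, and apply Theorem 3 with $\varepsilon/2$. Then $|\gamma_V-\max(u_P,0)|\le\varepsilon/2$ on $K$. Where $u\le-\varepsilon$, all roots have real part below $-\varepsilon/2$, so no eigenvalue has $\operatorname{Re}E\ge0$. ∎

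*Proof of Theorem 2.* Clearly 2 implies 1.

Assume 1. A bounded component of $\mathbb C\setminus Y$ lies in the convex hull of $Y$, which is a compact subset of $Q$. The function $\gamma_V$ vanishes on the boundary of the component. By Proposition 2 and the maximum principle, it vanishes inside. This proves 3.

Assume 3. The polynomial hull of $Y$ is the union of $Y$ and its bounded complementary components, so it is disjoint from $X$. For each point of $X$, there is thus a polynomial with modulus greater than $2$ at that point and less than $1/2$ on $Y$. By compactness, finitely many of these polynomials $g_j$ give a continuous subharmonic function

$$
u=\max_j|g_j|-1,\qquad u>1\ \text{ on }X,\qquad u<-\tfrac12\ \text{ on }Y .
$$

Apply Theorem 1 with $K=X\cup Y$ and $\varepsilon=1/2$. Finally, replacing $V(x)$ by $\ell^{-2}V(x/\ell)$ multiplies the spectrum by $\ell^{-2}$. This preserves access and silence, and it lets us arrange $\max V=1$. ∎

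### 3.6. Order of the transition and the one-dimensional state space

The abrupt onset found in [3] survives a change of profile. Let $N\ge2$, and let $V\ge0$ be a nonzero compactly supported profile. Suppose that points of access $z_n$ converge to a point $z\in Q$ without access. By Proposition 3 with $J=0$, the rightmost eigenvalues $E_n$ accumulate only at nonzero imaginary eigenvalues of $T_V(z)$. The spatial decay rates $\operatorname{Re}\sqrt{z_nE_n}$ of their eigenfunctions are therefore bounded away from zero. Thus the localization length stays finite at every such threshold.

On the line, attractive landscapes obey an additional law. It shows that the value $c/A=1/\sqrt3$ in the phase diagram of [3] has a meaning for all of them.

**Proposition 4.** *Let $N=1$, and let $V\ge0$ be a nonzero profile. Fix $0<\theta<\pi/6$, that is, $A>\sqrt3\,c$. If there is no access at this $\theta$ for any depth in $[U_1,U_2]$, then*

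$$
\frac{U_2}{U_1}\le\Big(\frac2{\cos k\theta}\Big)^{4/(k-3)}\qquad\text{for every }k\in\Big(3,\frac\pi{2\theta}\Big).
$$

*Proof.* For every $U>0$, the self-adjoint operator $\partial^2+UV$ has a simple top eigenvalue $\lambda(U)>0$, with a positive normalized eigenfunction $\psi$. The identity

$$
\psi=\frac U{2\sqrt\lambda}\,e^{-\sqrt\lambda|\cdot|}*(V\psi)
$$

gives $|\psi'|\le\sqrt\lambda\,\psi$. By the Feynman–Hellmann formula, $U\lambda'=\lambda+\|\psi'\|^2\in[\lambda,2\lambda]$. Since $\gamma_V(r)=\lambda(r^2)/r$, the function $\gamma_V(r)/r$ is nondecreasing and $\gamma_V(r)/r^3$ is nonincreasing.

Put $r_i=\sqrt{U_i}$, and consider the region $r_1<r<r_2$, $|\varphi|<\theta$. Because $\gamma_V(\bar z)=\gamma_V(z)$, the growth rate vanishes on both straight sides. By (2) and the maximum principle,

$$
\gamma_V(re^{i\varphi})\le\frac{\cos k\varphi}{\cos k\theta}\Big[\gamma_V(r_1)\Big(\frac{r_1}r\Big)^k+\gamma_V(r_2)\Big(\frac r{r_2}\Big)^k\Big].
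$$

Evaluate this at $\varphi=0$ and $r=\sqrt{r_1r_2}$, and set $R=(U_2/U_1)^{1/4}$. The two monotonicity properties give

$$
\cos k\theta\le R^{-1-k}+R^{3-k}\le2R^{3-k},
$$

which is the assertion. ∎

The angle $\pi/6$ cannot be increased. Let $V\ge0$ be nonzero and compactly supported, and let $U\to0$ at fixed $\theta$. By [6, Example 1.4], $T_V(z)$ has a discrete eigenvalue only if $\theta\le\pi/4$. That eigenvalue is unique and equals $\frac14z^3(\int V)^2(1+o(1))$. For $\theta>\pi/6$, access therefore fails at all sufficiently small depths.

A radial segment encloses no point, however long it is. Proposition 4 thus shows that the implication from 3 to 2 in Theorem 2 is false for $N=1$.

## 4. Conclusion

We have classified the predictions of the constant-attention model of [3] in state spaces of dimension at least two, on compact ranges of non-Hermitian parameters. The growth rate is subharmonic, and every continuous nonnegative subharmonic function is a limit of growth rates. The only restriction on where access can be prescribed is that it cannot form islands.

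The winner-takes-all dynamics holds for every landscape that gives access, up to ties between rightmost eigenvalues. The finite localization length at threshold holds in these dimensions for every compactly supported attractive landscape. The ordering into subliminal, preconscious and conscious regimes, by contrast, depends on the profile. It can be reversed by a single well, or by deepening any smooth compactly supported landscape on a set of arbitrarily small volume. A derivation of the taxonomy therefore needs a quantitative hypothesis on the landscapes that early sensory processing can create.

The landscapes constructed here contain widely separated scales, and we do not claim that they are physiologically typical. Our theorems do not address the limits $U\to\infty$ or $A\to0$ for a fixed landscape. The classification on the line remains open.
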